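# Cycling examples and a convergence criterion for nonmonotone line searches in the inexact SQCQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato proposed two nonmonotone line searches for an inexact sequential quadratically constrained quadratic programming (SQCQP) method for convex programming. The first remembers past values of a penalty merit function, and the second remembers only past values of the objective. We consider all line searches whose allowed increase of the merit function is a nonnegative, nondecreasing function of the differences between the last $M$ values and the current values of the objective and the penalty term. Under standard boundedness and accuracy assumptions, such a line search is globally convergent for all convex programs with a Slater point if and only if it is at least as strict as Kato's first one. Otherwise the method cycles on a convex quadratically constrained quadratic program, from an open set of initial points. In particular, the convergence theorem published for the second line search is false. The line search of the forward-backward method FASTA has the same defect. With its adaptive step sizes and the initial point zero, FASTA cycles for an open set of three-variable lasso problems and initial step sizes.

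AMS 2020 *Mathematics Subject Classification.* 65K05, 90C25, 90C55.

*Key words and phrases.* Convex programming, SQCQP method, nonmonotone line search, cycling, forward-backward splitting.

## §1. Introduction

This paper concerns the convex program

$$
(1.1)\qquad \min\ f(x)\quad \text{s.t.}\quad g_i(x)\le 0\quad (i=1,\dots,m),
$$

in which $f,g_i:\mathbf R^n\to\mathbf R$ are convex and of class $C^2$. A line search method computes a direction $d_k$ and sets $x_{k+1}=x_k+\alpha_kd_k$. The step size $\alpha_k$ is judged by the merit function

$$
\theta_r(x)=f(x)+rp(x),\qquad p(x)=\max\{0,g_1(x),\dots,g_m(x)\}.
$$

Grippo, Lampariello and Lucidi [7] introduced the idea of comparing a trial value with the largest of several past values. Panier and Tits [12] and Dai and Schittkowski [4] used it for constrained problems. Wright, Nowak and Figueiredo [14] and Kanzow and Mehlitz [8] analyzed it for proximal gradient methods, and Liu, Mordukhovich and Shen [11] recently gave a general convergence theory. These works take the maximum of the whole function which is to be decreased.

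The SQCQP method of Fukushima, Luo and Tseng [5] obtains $d_k$ from a subproblem with quadratic constraints. Kato, Narushima and Yabe [10] allowed this subproblem to be solved inexactly. Kato [9] then replaced the current merit value in the line search by one of the reference values

$$
(1.2)\qquad \max_{0\le j\le M}\{f(x_{k-j})+r_kp(x_{k-j})\},
$$

$$
(1.3)\qquad \max_{0\le j\le M}\{f(x_{k-j})\}+r_kp(x_k).
$$

The resulting algorithms are called NISQCQP1 and NISQCQP2, and Theorems 3 and 4 of [9] assert global and superlinear convergence for both. A memory in only one term, as in (1.3), is also used in the method FASTA of Goldstein, Studer and Baraniuk [6], again with a convergence theorem.

In this paper, we determine how far the line search of [9] can be relaxed.

* Within the class of finite-memory line searches defined in Section 2, and under the assumptions stated there, global convergence holds exactly when the reference value never exceeds (1.2). Every other member of the class cycles among infeasible points of a convex quadratically constrained quadratic program (Theorems 1 and 2).
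* On one fixed strongly convex problem with $n=m=1$, NISQCQP2 has cycles for every memory length, every Slater point and every penalty parameter $r\ge1$ (Theorem 3). This disproves the convergence theorems of [9] for NISQCQP2.
* FASTA, started from zero with the step size $1/L$, where $L$ is the Lipschitz constant of the gradient, cycles on a lasso problem with three variables if it remembers at least three earlier values. For an open set of lasso problems and initial step sizes, one earlier value is enough (Theorem 4). This disproves Theorem 1 of [6].

The sufficiency in the first result is a variant of the argument of [7]. The necessity and the examples appear to be new. The closest earlier examples that we know are those of Chamberlain [2], in which variable metric methods for constrained problems cycle between two points, and that of Dai and Fletcher [3], in which the projected Barzilai–Borwein method cycles when no line search is used. Our lasso example borrows from [3] the idea of a long step which returns to a corner, but here every step passes the line search.

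Section 2 describes the method and the class of line searches. Section 3 proves the convergence criterion, and Section 4 gives the two examples with a memory in one term. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm and $I$ for the identity matrix.

## §2. Inexact SQCQP method with a general nonmonotone line search

We assume that (1.1) has an optimal solution, with value $f_*$, and a Slater point $\bar x$, that is, $g_i(\bar x)<0$ for all $i$. The subproblem at $x_k$ minimizes $\nabla f(x_k)^Td+\frac12d^TB_kd$ subject to

$$
\hat g_{k,i}(d):=g_i(x_k)+\nabla g_i(x_k)^Td+\frac{(\gamma_k)_i}{2}d^T\nabla^2g_i(x_k)d\le0\quad(i=1,\dots,m).
$$

The vector $\gamma_k\in\{0,1\}^m$ is given by Algorithm Gamma ([5], [9, Section 2]), of which we need only one property. For a parameter $\psi\in(0,1)$, that algorithm computes

$$
(s_1)_k=\max_{i:\,g_i(x_k)>0}\frac{g_i(x_k)}{g_i(x_k)-\psi g_i(\bar x)}
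$$

and a number $(s_2)_k\le1$, and it returns $\gamma_k=0$ if $(s_2)_k\le2(s_1)_k$. Hence

$$
(2.1)\qquad g_i(x_k)\ge-g_i(\bar x)\ \text{ for some } i\quad\Longrightarrow\quad\gamma_k=0.
$$

Put $W_k(\lambda)=\sum_i\lambda_i(\gamma_k)_i\nabla^2g_i(x_k)$. An inexact solution of the subproblem is a pair $(d,\lambda)$ such that

$$
(2.2)\qquad \Big\|\nabla f(x_k)+\sum_{i=1}^m\lambda_i\nabla g_i(x_k)+(B_k+W_k(\lambda))d\Big\|\le\varepsilon_1\|d\|,
$$

$$
(2.3)\qquad \lambda_i\ge0,\quad \hat g_{k,i}(d)\le0,\quad |\lambda_i\hat g_{k,i}(d)|\le\varepsilon_2\|d\|^2\quad(i=1,\dots,m).
$$

We speak of the *exact method* if $\varepsilon_1=\varepsilon_2=0$. An exact solution is also admissible for all positive tolerances.

Next we define the line searches. As in Sachs and Sachs [13], we add a nonnegative term to the monotone condition. Fix $M\ge1$, put $x_l=x_0$ for $l<0$, and define $a_k,b_k\in\mathbf R^M$ by

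$$
(a_k)_j=f(x_{k-j})-f(x_k),\qquad (b_k)_j=r_k\{p(x_{k-j})-p(x_k)\}\quad(j=1,\dots,M).
$$

An *allowance* is a function $\Psi:\mathbf R^M\times\mathbf R^M\to[0,\infty)$ which is nondecreasing in each of its $2M$ variables. It need not be continuous. Its line search condition is

$$
(2.4)\qquad \theta_{r_k}(x_k+\alpha d_k)\le\theta_{r_k}(x_k)+\Psi(a_k,b_k)-\nu\alpha\,d_k^TG_kd_k,
$$

where $G_k=B_k+\frac12W_k(\lambda_{k+1})$.

**Algorithm NISQCQP($\Psi$)**

**Step 0** Take $x_0$, a Slater point $\bar x$, the parameters of Algorithm Gamma, and $r_{-1},\omega>0$, $\varepsilon_1,\varepsilon_2\ge0$, $\nu\in(0,1/2)$, $\tau\in(0,1)$. Let $k=0$.

**Step 1** Obtain $\gamma_k$ from Algorithm Gamma.

**Step 2** Take a symmetric positive definite $B_k$ and a solution $(d_k,\lambda_{k+1})$ of (2.2)–(2.3).

**Step 3** Stop if $d_k=0$.

**Step 4** Let $r_k=\max\{r_{k-1},\|\lambda_{k+1}\|_1+\omega\}$.

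**Step 5** Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ which satisfies (2.4).

**Step 6** Let $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

The choice $\Psi=0$ gives the monotone method of [10]. Algorithms NISQCQP1 and NISQCQP2 correspond to

$$
\Psi_1(a,b)=\max\{0,a_1+b_1,\dots,a_M+b_M\},\qquad \Psi_2(a,b)=\max\{0,a_1,\dots,a_M\}.
$$

**Assumption Global**

(G1) There are $\vartheta_2\ge\vartheta_1>0$ such that the eigenvalues of all $B_k$ lie in $[\vartheta_1,\vartheta_2]$.

(G2) $\varepsilon_1+m\varepsilon_2<(1/2-\nu)\vartheta_1$.

(G3) The sequences $\{x_k\}$, $\{d_k\}$ and $\{\lambda_{k+1}\}$ are bounded.

**Remark 1.** In [9], the boundedness of $\{\lambda_{k+1}\}$ is derived from the other assumptions (Lemma 3 there), and the Hessians are also assumed to be Lipschitz continuous on a bounded set. Our counterexamples have $C^\infty$ data, so they satisfy both versions of the assumption. They also have $\|d_k\|>1$, so a small positive stopping tolerance in Step 3 would not affect them.

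We call $\Psi$ *globally convergent* if, for every problem (1.1), every infinite sequence generated by NISQCQP($\Psi$) under Assumption Global has an optimal accumulation point. Theorem 3 of [9] asserts this property for $\Psi_1$ and $\Psi_2$.

## §3. A criterion for global convergence

We first prove sufficiency. The following bound is known (see [9, Lemma 4]), and we include its short proof.

**Lemma 1.** *Under Assumption Global, there is $\alpha_*>0$ such that $\alpha_k\ge\alpha_*$ for all $k$.*

*Proof.* By (G3), $r=\sup_kr_k$ is finite. There is also $\mu>0$ which bounds the norms of $\nabla^2f$ and $\nabla^2g_i$ on all segments $[x_k,x_k+d_k]$. Take the inner product of the vector in (2.2) with $d_k$, and use (2.3), (G1) and (G2). This gives

$$
\begin{aligned}
\nabla f(x_k)^Td_k&\le\sum_i(\lambda_{k+1})_ig_i(x_k)-d_k^TG_kd_k+(\varepsilon_1+m\varepsilon_2)\|d_k\|^2\\
&\le r_kp(x_k)-\left(\tfrac12+\nu\right)d_k^TG_kd_k.
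\end{aligned}
$$

By (2.3), $g_i(x_k)+\nabla g_i(x_k)^Td_k\le0$. For $\alpha\in[0,1]$ we therefore have $p(x_k+\alpha d_k)\le(1-\alpha)p(x_k)+\frac12\mu\alpha^2\|d_k\|^2$, and so

$$
\theta_{r_k}(x_k+\alpha d_k)-\theta_{r_k}(x_k)\le-\left(\tfrac12+\nu\right)\alpha\,d_k^TG_kd_k+\tfrac12(1+r)\mu\alpha^2\|d_k\|^2 .
$$

Since $\Psi\ge0$, condition (2.4) holds for $\alpha\le\min\{1,\vartheta_1/((1+r)\mu)\}$. We take $\alpha_*$ to be $\tau$ times this number. □

**Theorem 1.** *Suppose that NISQCQP($\Psi$) generates an infinite sequence under Assumption Global, and that*

$$
(3.1)\qquad \limsup_{k\to\infty}\{\Psi(a_k,b_k)-\Psi_1(a_k,b_k)\}\le0 .
$$

*Then $f(x_k)\to f_*$ and $p(x_k)\to0$. Thus every accumulation point is optimal.*

*Proof.* The sequence $\{r_k\}$ increases to a finite limit $r$, and $\{p(x_k)\}$ is bounded. By (2.4), (3.1) and Lemma 1,

$$
(3.2)\qquad \theta_r(x_{k+1})\le\max_{0\le j\le M}\theta_r(x_{k-j})-\nu\alpha_*\vartheta_1\|d_k\|^2+o(1).
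$$

Let $\bar\theta=\limsup_k\theta_r(x_k)$. Choose a subsequence along which $\theta_r(x_{k+1})\to\bar\theta$ and $(x_k,\lambda_{k+1})\to(\hat x,\hat\lambda)$. The maximum in (3.2) has upper limit $\bar\theta$, so $d_k\to0$ along this subsequence. Passing to the limit in (2.2)–(2.3), we see that $(\hat x,\hat\lambda)$ is a KKT point of (1.1). Hence $\bar\theta=\theta_r(\hat x)=f_*$.

Step 4 gives $\|\hat\lambda\|_1+\omega\le r$. By convexity, for every $x$,

$$
f_*\le f(x)+\sum_i\hat\lambda_ig_i(x)\le\theta_r(x)-\omega p(x).
$$

Together with $\bar\theta=f_*$, this yields $p(x_k)\to0$ and $\theta_r(x_k)\to f_*$. □

To prove necessity, we construct a problem on which unit steps produce prescribed periodic values of $f$ and $p$. Let $N\ge2$, and let $F_j\ge1$ and $P_j\ge2$ $(j=0,\dots,N-1)$ be given. The indices of $F$, $P$, $u$, $e$, $q$ and $y$ below are read modulo $N$. Put

$$
C=1+\max_jF_j,\qquad \Lambda=C+\sum_jF_j .
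$$

For $\delta>0$ and $x=(u,v)\in\mathbf R^N\times\mathbf R$, consider

$$
(3.3)\qquad
\begin{cases}
\min & f(x)=\displaystyle\sum_jF_ju_j+Cv+\frac\delta2\|x\|^2\\[2mm]
\text{s.t.} & q_l(x)=\displaystyle\sum_{i\ne l}u_i^2+\frac12(1-u_{l+1}-v)\le0\quad(l=0,\dots,N-1),\\[2mm]
&\bar q(x)=\displaystyle\sum_j(P_j+1)u_j^2-1\le0,\\[2mm]
&-u\le0,\quad -v\le0 .
\end{cases}
$$

All constraints are convex, and a point with small positive $u_j$ and $v=2$ is a Slater point. Let $y_j=(e_j,0)$, where $e_j$ is the $j$-th unit vector. Since $q_l(y_j)\le3/2$ and $\bar q(y_j)=P_j$, we have

$$
(3.4)\qquad f(y_j)=F_j+\delta/2,\qquad p(y_j)=P_j .
$$

The next lemma shows that the constraint $q_j$ sends $y_j$ to $y_{j+1}$. The constraint $\bar q$ determines the value of $p$ but is inactive in the subproblems.

**Lemma 2.** *Apply the exact method with $B_k=\nabla^2f=\delta I$ and any Slater point to (3.3), with $\alpha_k=1$ in place of Step 5. If $\|x_0-y_0\|$ and $\delta$ are small enough, then $\gamma_k=0$ for all $k$ and $x_k=y_k$ for all $k\ge2$. Moreover, as $(x_0,\delta)\to(y_0,0)$,*

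$$
\sup_{k\ge0}\|x_k-y_k\|\to0,\qquad \sup_{k\ge0}\big|\|\lambda_{k+1}\|_1-\Lambda\big|\to0 .
$$

*Proof.* Near each $y_j$ we have $\bar q(x)\ge1\ge-\bar q(\bar x)$. By (2.1), the constraints of the subproblem there are the linearized constraints.

At $y_j$, the linearizations of $q_j$, of $q_l$ $(l\ne j)$ and of $\bar q$ are

$$
\tfrac12(1-u_{j+1}-v),\qquad 2u_j-1+\tfrac12(1-u_{l+1}-v),\qquad (P_j+1)(2u_j-1)-1 .
$$

Their values at $y_{j+1}$ are $0$, $-1/2$ and $-P_j-2$. Thus $y_{j+1}$ satisfies all linearized constraints. Exactly $N+1$ of them are active, namely $q_j$, $-v\le0$ and $-u_i\le0$ $(i\ne j+1)$, and their gradients are linearly independent.

For $\delta=0$, the gradient of $f$ is

$$
2F_{j+1}\cdot\tfrac12(e_{j+1},1)+(C-F_{j+1})(0,1)+\sum_{i\ne j+1}F_i(e_i,0).
$$

So the multipliers of the active constraints are $2F_{j+1}$, $C-F_{j+1}$ and $F_i$ $(i\ne j+1)$. They are positive and their sum is $\Lambda$.

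Now let $(x,\delta)$ be close to $(y_j,0)$. Linearize the same $N+1$ constraints at $x$, and let $T(x)$ be their unique common zero. Determine their multipliers from the stationarity equation of the subproblem with $d=T(x)-x$. Both $T(x)$ and the multipliers depend continuously on $(x,\delta)$. Hence the multipliers stay positive and the other constraints stay inactive. For $\delta>0$ we have thus found a KKT pair of the subproblem. It is unique, by strong convexity and linear independence.

The point $T(x)$ has the form $(te_{j+1},0)$ with $t$ close to $1$. If $x$ itself has the form $(t'e_j,0)$, then the linearization of $q_j$ at $x$ is again $\frac12(1-u_{j+1}-v)$, and so $T(x)=y_{j+1}$. Therefore $x_1\to y_1$ as $x_0\to y_0$, and $x_k=y_k$ for $k\ge2$. Only $N+2$ subproblems occur, so the two limits are uniform in $k$. □

The number $\Lambda$ does not depend on the $P_j$. We can therefore find the penalty parameter first and choose the constraint violations afterwards.

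**Theorem 2.** *Let $\Psi$ be an allowance such that $\Psi(a,b)>\Psi_1(a,b)$ for some $(a,b)$. Fix $r_{-1}$, $\omega$, $\nu$, $\tau$ and the parameters of Algorithm Gamma. Then there are a problem (3.3) with $N=M+1$ and a nonempty open set of initial points with the following property. For every Slater point, the exact method NISQCQP($\Psi$) with $B_k=\nabla^2f$ satisfies Assumption Global, accepts every unit step, and cycles through $M+1$ infeasible points from $k=2$ on.*

*Proof.* Choose numbers

$$
\Psi_1(a,b)<c_1<\dots<c_M<\Psi(a,b).
$$

Since $c_j>a_j+b_j$, there are $a_j'>a_j$ and $b_j'>b_j$ with $a_j'+b_j'=c_j$. Put $a_0'=b_0'=c_0=0$, and note that $c_0<c_1$.

Set $F_{M-j}=A+a_j'$ $(j=0,\dots,M)$, with $A$ so large that all $F_j\ge1$. This determines $\Lambda$ and $r=\max\{r_{-1},\Lambda+\omega\}$. Then set $P_{M-j}=A'+b_j'/r$, with $A'$ so large that all $P_j\ge2$. The numbers $\Theta_j=F_j+rP_j$ satisfy $\Theta_{M-j}=\Theta_M+c_j$, so

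$$
(3.5)\qquad \Theta_0>\Theta_1>\dots>\Theta_M,\qquad \Theta_0-\Theta_M=c_M<\Psi(a,b).
$$

Consider the sequence of Lemma 2 and let $(x_0,\delta)\to(y_0,0)$. By that lemma, (3.4) and Step 4, the quantities

$$
f(x_k)-F_k,\qquad p(x_k)-P_k,\qquad r_k-r,\qquad d_k^TG_kd_k=\delta\|d_k\|^2
$$

tend to zero uniformly in $k$. We show that (2.4) holds with $\alpha=1$ for all $k$, once $(x_0,\delta)$ is close enough to $(y_0,0)$.

If $k\not\equiv M\pmod N$, then $\theta_{r_k}(x_{k+1})-\theta_{r_k}(x_k)$ tends to one of the $M$ negative numbers $\Theta_{j+1}-\Theta_j$ $(0\le j<M)$. Condition (2.4) follows from $\Psi\ge0$.

If $k\equiv M\pmod N$, then $k\ge M$, and $(a_k)_j\to a_j'$ and $(b_k)_j\to b_j'$ for $j=1,\dots,M$. Close to the limit, we thus have $a_k\ge a$ and $b_k\ge b$, and hence $\Psi(a_k,b_k)\ge\Psi(a,b)$. The increase of the merit function tends to $\Theta_0-\Theta_M$, so (2.4) follows from (3.5).

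Fix a small $\delta$ and let $x_0$ range over a small open ball around $y_0$. By induction on $k$, the algorithm generates the sequence of Lemma 2. The sequences in (G3) are eventually periodic, and (G1) and (G2) hold with $\vartheta_1=\vartheta_2=\delta$. Finally, $p(y_j)\ge2$ for all $j$. □

Theorems 1 and 2 give the criterion.

**Corollary 1.** *An allowance $\Psi$ is globally convergent if and only if $\Psi\le\Psi_1$ everywhere. In that case, under Assumption Global, every accumulation point of an infinite sequence generated by the algorithm is optimal.*

**Remark 2.** The necessity does not depend on Algorithm Gamma if nonquadratic constraints are allowed. In the constraints of (3.3), replace each $u_i^2$ by $\chi(u_i)$, where $\chi$ is a $C^\infty$ convex function with $\chi(t)=0$ near $0$ and $\chi(t)=2t-1$ near $1$. The values and gradients at the $y_j$ do not change, and the Hessians of the constraints vanish near them. The proofs of Lemma 2 and Theorem 2 then give the same cycle for any choice of $\gamma_k$.

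**Remark 3.** Suppose that the two memories receive weights $\eta_1,\eta_2\ge0$, so that
$$\Psi(a,b)=\max\{0,\ \max_j(\eta_1a_j+\eta_2b_j)\}.$$
Take $(a_1,b_1)=(1,-1)$, $(-1,1)$ and $(1,0)$, with all other components zero. Corollary 1 then shows that $\Psi$ is globally convergent if and only if $\eta_1=\eta_2\le1$. Any imbalance between the weights permits cycling.

In particular, $\Psi_2$ is not globally convergent. The proof in [9] uses $\Psi_2\le\Psi_1$ in the last inequality of its display (3.10), and this inequality can fail after $p$ has increased. The following statement describes what remains true.

**Corollary 2.** *Let NISQCQP2 generate an infinite sequence under Assumption Global. Every accumulation point is optimal if and only if $\limsup_k\{p(x_{k+1})-p(x_k)\}\le0$. This condition holds if all $g_i$ are affine.*

*Proof.* We have $\Psi_2(a,b)-\Psi_1(a,b)\le\max\{0,-b_1,\dots,-b_M\}$. For $k\ge M$, the number $-(b_k)_j$ is $r_k$ times a sum of $j$ consecutive increments of $p$. Hence the stated condition implies (3.1), and Theorem 1 applies. Conversely, if every accumulation point is optimal, then $p(x_k)\to0$ by (G3). For affine constraints, (2.3) gives $p(x_{k+1})\le(1-\alpha_k)p(x_k)$. □

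## §4. Examples with a memory in one term

The problem in Theorem 2 depends on the parameters of the algorithm. The first example of this section is a single problem on which enlarging the penalty parameter does not remove the cycles of NISQCQP2. It uses the familiar fact that Newton's method for minimizing $|x|^{3/2}$ maps $x$ to $-x$.

**Theorem 3.** *There is a problem (1.1) with $n=m=1$, $C^\infty$ data, a strongly convex objective and a constraint which is inactive at the solution, such that the following holds. Let $M\ge1$, $\nu\in(0,1/2)$, $\tau\in(0,1)$ and $\max\{r_{-1},\omega\}\ge1$. Then there is an open interval of initial points from which the exact method NISQCQP2 with $B_k=f''(x_k)$ generates*

$$
x_k=(-1)^kx_0,\qquad \lambda_{k+1}=0\qquad(k\ge0),
$$

*and neither $x_0$ nor $-x_0$ is optimal. This holds for every Slater point and every choice of $\gamma_k$.*

*Proof.* We first construct a strongly convex $C^\infty$ function $f$ such that

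$$
(4.1)\qquad f'(-t)=-31\sqrt t,\quad f'(t)=\sqrt t\quad(1\le t\le2),\qquad f(-1)-f(1)=60 .
$$

Take a positive $C^\infty$ function $z_0$ which equals $31/(2\sqrt{-x})$ on $[-2,-1]$, equals $1/(2\sqrt x)$ on $[1,2]$, equals $1$ for large $|x|$, and satisfies $\int_{-1}^1z_0\,dx<1/2$. Add a nonnegative smooth bump supported in $(-1,1)$ so that the sum $z$ satisfies

$$
\int_{-1}^1z\,dx=32,\qquad \int_{-1}^1(1-x)z\,dx=2 .
$$

This is possible because the bump must contribute a number in $(31,32)$ to the first integral and a number in $(1,2)$ to the second, which puts its center of mass in $(-1,1)$. Define $f$ by $f''=z$ and $f'(-1)=-31$. Then $f'(1)=1$ and $f(1)-f(-1)=-62+2$, so (4.1) holds.

Let $g$ be a $C^\infty$ convex function with $g(x)=-3$ for $x\le-1/2$ and $g(x)=3(x-1)$ for $x\ge1/2$. It is obtained by mollifying $3\max\{x,0\}-3$ with an even kernel. The minimizer of $f$ lies in $(-1,1)$, where $g<0$, and so it is the unique optimal solution.

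Let $1<t<2$. Since $g''(\pm t)=0$, the value of $\gamma_k$ has no effect at $\pm t$.

* At $x_k=-t$, the Newton step for $f$ is $d_k=2t$, and $f''(x_k)d_k^2=62t^{3/2}$.
* At $x_k=t$, the Newton step is $d_k=-2t$, and $f''(x_k)d_k^2=2t^{3/2}$.

Both steps strictly satisfy the constraint of the subproblem. Hence they solve it with multiplier zero, and $r_k=r:=\max\{r_{-1},\omega\}$.

The continuous function $rp(t)/t^{3/2}=3r(t-1)/t^{3/2}$ vanishes at $t=1$ and exceeds $1$ at $t=2$. So there is an open interval of values $t\in(1,2)$ for which

$$
(4.2)\qquad t^{3/2}<rp(t)<2t^{3/2}.
$$

Take such a $t$ and let $x_0=-t$. By (4.1) and $t^{3/2}<3$,

$$
f(-t)-f(t)=40+20t^{3/2}>33t^{3/2}.
$$

At $x_k=-t$, the unit step is accepted, because

$$
\theta_r(t)<f(-t)-31t^{3/2}<\theta_r(-t)-62\nu t^{3/2}.
$$

At $x_k=t$, the previous iterate is $-t$, so the reference value (1.3) is $f(-t)+rp(t)$. The unit step is again accepted, because (4.2) gives

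$$
\theta_r(-t)=f(-t)<f(-t)+rp(t)-2\nu t^{3/2}.
$$

This proves the theorem. □

These sequences satisfy Assumption Global. Assumption Local of [9] holds as well: the solution is unique, no constraint is active there, $f''>0$, the subproblems are solved exactly and $B_k=\nabla^2f(x_k)$. Thus Lemma 5, Theorem 3 and Theorem 4(iii) of [9] are false for NISQCQP2.

The second example concerns FASTA [6], which minimizes $f+h$ for a smooth function $f$ and a convex function $h$. Its iteration is

$$
x_{k+1}=\operatorname*{argmin}_x\Big\{h(x)+\frac1{2t_k}\|x-x_k+t_k\nabla f(x_k)\|^2\Big\}.
$$

Write $s_k=x_{k+1}-x_k$ and $\Delta_k=\nabla f(x_{k+1})-\nabla f(x_k)$. The adaptive step size of [6, (32)–(33)], which builds on [1, 15], is

$$
(4.3)\qquad t_{k+1}=\begin{cases}\sigma_k' & \text{if }\sigma_k'/\sigma_k>1/2,\\ \sigma_k-\sigma_k'/2&\text{otherwise,}\end{cases}
\qquad \sigma_k=\frac{\|s_k\|^2}{s_k^T\Delta_k},\quad \sigma_k'=\frac{s_k^T\Delta_k}{\|\Delta_k\|^2}.
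$$

With the memory indexed as in Section 2, a trial step is accepted if

$$
(4.4)\qquad f(x_{k+1})<\max_{0\le j\le M}f(x_{k-j})+\nabla f(x_k)^Ts_k+\frac{\|s_k\|^2}{2t_k},
$$

and $t_k$ is reduced otherwise. The optimality condition for $x_{k+1}$ and (4.4) imply

$$
f(x_{k+1})+h(x_{k+1})<\max_{0\le j\le M}f(x_{k-j})+h(x_k)-\frac{\|s_k\|^2}{2t_k}.
$$

The reference value here is (1.3), with $h$ in place of $r_kp$.

Theorem 1 of [6] assumes that $f+h$ is proper and lower semicontinuous with bounded level sets, that $\inf_kt_k>0$, and that (4.4) holds. It asserts that $(f+h)(x_k)$ converges to the minimum. The next theorem contradicts this assertion.

**Theorem 4.** *Run FASTA from $x_0=0\in\mathbf R^3$ with the step sizes (4.3) and the line search (4.4).*

(i) *Let $w=(8,7,1)^T$, $t_0=1/\|w\|^2=1/114$, $M\ge3$ and*

$$
f(x)=\tfrac12(w^Tx-1)^2,\qquad h(x)=3\|x\|_1 .
$$

*Then every trial step is accepted, and $(x_{k+4},t_{k+4})=(x_k,t_k)$ for all $k$. The value of $f+h$ returns to $1/2$ at every fourth iteration, while its minimum is $39/128$.*

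(ii) *There is a nonempty open set of data $(D,c,\kappa,t_0)\in\mathbf R^{3\times3}\times\mathbf R^3\times(0,\infty)^2$, with $D$ nonsingular, such that the following holds for $f(x)=\frac12\|Dx-c\|^2$, $h(x)=\kappa\|x\|_1$ and every $M\ge1$. Every trial step is accepted, the iterates are eventually periodic, and $x_{4k}=0$ for all $k$, although $0$ is not optimal.*

*Proof.* (i) At $(5/64,0,0)^T$ we have $-\nabla f=\frac38w$, which is a subgradient of $h$ there. So this point is optimal, and its value is $39/128$.

To clear denominators, multiply the variables by $6498$ and the objective by $6498^2$. This changes neither the step sizes nor the outcome of (4.4). We then have $f(x)=\frac12(w^Tx-6498)^2$ and $h(x)=19494\|x\|_1$.

Put $\rho_k=6498-w^Tx_k$ and $\mathbf 1=(1,1,1)^T$. As long as $x_k\ge0$ and $\rho_k>0$, the iteration reads, componentwise,

$$
(4.5)\qquad x_{k+1}=\max\{0,\ x_k+t_k(\rho_kw-19494\cdot\mathbf 1)\}.
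$$

Since $\Delta_k=(w^Ts_k)w$, we have $\sigma_k'=1/114$ and $\sigma_k=\|s_k\|^2/(w^Ts_k)^2$. Hence $t_{k+1}=1/114$ if $\sigma_k<1/57$, and $t_{k+1}=\sigma_k-1/228$ otherwise.

We claim that the trial steps are those of Table 1, where $\xi=1210t_2$.

Table 1: One period of the scaled iteration

| $k$ | $x_k^T$ | $\rho_k$ | $t_k$ | $\sigma_k$ |
|---|---|---|---|---|
| 0 | $(0,0,0)$ | $6498$ | $1/114$ | $41/4624$ |
| 1 | $(285,228,0)$ | $2622$ | $1/114$ | $269/1156$ |
| 2 | $(298,218,0)$ | $2588$ | $269/1156-1/228$ | $>0.259$ |
| 3 | $(298+\xi,0,0)$ | $4114-8\xi$ | $>1/4$ | $1/64$ |

Formula (4.5) gives $s_0=57(5,4,0)^T$, so $\sigma_0=41/68^2<1/57$. Next it gives $s_1=(13,-10,0)^T$, so $\sigma_1=269/34^2>1/57$. Thus $0.2283<t_2<0.2284$ and $276<\xi<277$.

At $k=2$, the vector multiplied by $t_2$ in (4.5) is $(1210,-1378,-16906)^T$. Since $1378t_2>218$, we get $s_2=(\xi,-218,0)^T$. Therefore

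$$
\sigma_2=\frac{\xi^2+218^2}{(8\xi-1526)^2}>\frac{276^2+218^2}{690^2}>0.259,\qquad t_3>\frac14 .
$$

At $k=3$, we have $1898<\rho_3<1906$. Every component of $\rho_3w-19494\cdot\mathbf 1$ is then less than $-4246$. As $298+\xi<575<4246/4$, it follows that $x_4=0$. The step $s_3$ lies on the first axis, so $\sigma_3=1/64<1/57$ and $t_4=1/114$. This closes the cycle.

It remains to check (4.4), which is equivalent to

$$
(4.6)\qquad \frac12(w^Ts_k)^2\Big(1-\frac{\sigma_k}{t_k}\Big)<\max_{0\le j\le M}f(x_{k-j})-f(x_k).
$$

For $k\equiv0,1,2\pmod4$, Table 1 gives $\sigma_k>t_k$, so the left side is negative. For $k\equiv3\pmod4$, the left side is less than

$$
\tfrac12(\rho_0-\rho_3)^2<\tfrac12(\rho_0^2-\rho_3^2)=f(x_{k-3})-f(x_k),
$$

where we used $0<\rho_3<\rho_0$. Since $M\ge3$, (i) follows.

(ii) In the scaled problem, replace $f(x)$ by $f(x)-\beta\mathbf 1^Tx$ and $h(x)$ by $(19494+\beta)\|x\|_1$, with $\beta>0$. This leaves (4.5), the step sizes and the left side of (4.6) unchanged. It increases $f(x_2)-f(x_3)$ by $\beta(\xi-218)>58\beta$. Fix $\beta$ so large that $f(x_2)-f(x_3)$ exceeds the left side of (4.6) at $k=3$. Then steps $0,1,2$ pass (4.4) without any memory, and step $3$ passes it with $M=1$.

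The first four iterations now rest on finitely many strict inequalities. These express that $s_k^T\Delta_k>0$, that the stated branches of (4.3) are taken, that (4.4) holds, and that the zero components of $x_3$ and $x_4$ come from values strictly inside the threshold of the proximal step. They persist when the coefficients of the quadratic $f$ and the weight $\kappa$ of the 1-norm vary in an open neighborhood $U$, and $t_0$ varies in an open neighborhood $V$ of $1/114$.

For such data, $x_1\ne0$, so $0$ is not optimal. Moreover, $x_3$ lies on the first axis and $x_4=0$. If $H$ denotes the Hessian of $f$, then

$$
t_4=\frac{H_{11}}{H_{11}^2+H_{21}^2+H_{31}^2},
$$

which does not depend on $t_0$. Shrink $U$ so that $t_4\in V$. The same argument then applies to every later block of four iterations, and gives $x_{4k}=0$ and $t_{4k}=t_4$ for all $k\ge1$.

Finally, $U$ contains a pair $(f,\kappa)$ with $f$ strongly convex. Up to an irrelevant constant, such an $f$ equals $\frac12\|Dx-c\|^2$ with $D$ nonsingular. Its coefficients depend continuously on $(D,c)$, and this gives the required open set. □

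## §5. Concluding remarks

Among the line searches (2.4), the one of NISQCQP1 is the weakest which is globally convergent for convex programming. NISQCQP2 exceeds this limit and can cycle, although under Assumption Global it converges for affine constraints. FASTA can cycle for the same reason.

Both methods can be corrected by remembering the whole merit function. For FASTA, this means replacing the maximum in (4.4) by $\max_j(f+h)(x_{k-j})-h(x_k)$, which implies a decrease condition of the type studied in [8, 14].

Our criterion does not cover line searches with unbounded memory, or with an allowance which depends on $k$ or on the function values themselves rather than their differences. Extending it to those rules is left for further work.
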